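# Local differential privacy: a short proof of the elbow effect and of adaptation over Besov ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Butucea, Dubois, Kroll and Saumard proved minimax lower bounds for estimating a compactly supported Besov density in $\mathbb L^r$, $1\le r<\infty$, under local $\alpha$-differential privacy. They also showed that, for bounded $\alpha$, a thresholded wavelet estimator attains these bounds adaptively up to logarithmic factors. We give a short, self-contained proof of both results, for the same privacy mechanism and the same estimator. The lower bounds follow from one counting inequality. They hold for large $n$ and any radius above the smallest one at which the class contains a density. The adaptive upper bound follows from one exponential moment and one interpolation inequality, with no distinction between dense and sparse zones. It holds for large $n$ and $n\alpha^2$ and for smoothness $s>0$ with $1/p\le s<N+1$, where the wavelet has $N+1$ vanishing moments.

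## 1. Introduction

**Statistical model.** Let $X_1,\dots,X_n$ be independent with a common density $f$ that vanishes outside a fixed compact interval $\mathcal X$, such as $[0,1]$ or $[-T,T]$. The sample is confidential, and $f$ must be estimated from randomised reports $Z_1,\dots,Z_n$.

**Local differential privacy.** The report $Z_i$ is drawn from a Markov kernel $Q_i(\cdot\mid X_i,Z_1,\dots,Z_{i-1})$. The mechanism $Q=(Q_i)$ belongs to $\mathcal Q_\alpha$, where $\alpha>0$, if
$$Q_i(B\mid x,z_1,\dots,z_{i-1})\le e^\alpha\,Q_i(B\mid x',z_1,\dots,z_{i-1})$$
for all $i$, all measurable $B$, all $x,x'\in\mathcal X$ and all earlier reports. It is *non-interactive* if the kernels ignore the earlier reports.

**Besov ellipsoids and the private minimax risk.** Let $\varphi,\psi$ be the father and mother wavelets of an orthonormal multiresolution analysis. We assume that they are bounded and vanish outside $[-A,A]$, and that $\psi$ is orthogonal to polynomials of degree at most $N$. For $h\in\{\varphi,\psi\}$ put $h_{jk}=2^{j/2}h(2^j\cdot-k)$. Write
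$$\alpha_{jk}=\int f\varphi_{jk},\qquad \beta_{jk}=\int f\psi_{jk},\qquad \Delta_j=\sum_k\beta_{jk}\psi_{jk}.$$
Apart from orthonormality, we use one fact from wavelet theory [HKPT98, Chapter 8]: for $f\in\mathbb L^1$ and any $j_0$,
$$f=\sum_k\alpha_{j_0k}\varphi_{j_0k}+\sum_{j\ge j_0}\Delta_j\quad\text{in }\mathbb L^1.\tag{1.1}$$

For $s>0$ and $1\le p,q\le\infty$ let
$$J(f)=\|\alpha_{0\cdot}\|_p+\Big\|\big(2^{j(s+1/2-1/p)}\|\beta_{j\cdot}\|_p\big)_{j\ge0}\Big\|_q ,$$
and let $\mathcal D^s_{pq}(L)$ be the set of densities on $\mathcal X$ with $J(f)\le L$. For a fixed $1\le r<\infty$ we study
$$\mathcal R^*_{n,\alpha}=\inf_{\tilde f,\ Q\in\mathcal Q_\alpha}\ \sup_{f\in\mathcal D^s_{pq}(L)}\mathbb E_{f,Q}\|\tilde f-f\|_r^r .$$

**Related work.** Without privacy, the elbow between dense and sparse rates and the adaptivity of wavelet thresholding were established for densities in [DJKP96]. Duchi, Jordan and Wainwright [DJW18] found the locally private rate for Sobolev classes and $r=2$. The results reproved here are due to Butucea, Dubois, Kroll and Saumard. They were presented in the talk [But19]; we take constants and theorem numbers from the arXiv version of the article [BDKS20]. Cai, Chakraborty and Vuursteen [CCV25] later found the exact logarithmic cost of adaptation for $r=2$, $p\ge2$ and for pointwise risk, using a different mechanism. For general $(r,p)$, we know of no earlier proof other than that of [BDKS20].

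Our tools have the following sources.

- The bound on a private likelihood ratio in Lemma A.1 is the idea behind [DJW18, Theorem 1]. Versions for the $\chi^2$-divergence appear in [DR24].
- Changing measure by the Cauchy–Schwarz inequality is as in [BL96].
- Lemma A.2 is an asymmetric form of Assouad's lemma. Related coordinatewise arguments for sparse vectors appear in [BNST18, ACST20].
- Deterministic thresholding inequalities like (C.1) are classical; compare [DJ96] and [CCV25, Lemma 3.1].
- Reading a rate from an $\ell^u$-norm of the coefficients, for a well-chosen $u$, comes from maxiset theory [KP00, JKPR04].

Our contribution is to combine these ideas into a much shorter argument.

**Main results.** The problem has two sources of noise. We index sampling by $a=1/2$ and privacy by $a=1$. At resolution $j$, source $a$ has size about $\varepsilon_a2^{aj}$, where
$$\varepsilon_{1/2}=n^{-1/2},\qquad \varepsilon_1=(n\alpha^2)^{-1/2}.$$
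Define the dense exponent and, for $s\ge1/p$, the sparse exponent and their minimum:
$$\kappa_a^{\rm d}=\frac{rs}{s+a},\qquad \kappa_a^{\rm sp}=\frac{r(s-1/p)+1}{s-1/p+a},\qquad \kappa_a=\kappa_a^{\rm d}\wedge\kappa_a^{\rm sp}.$$
Cross-multiplying shows that $\kappa_a^{\rm d}<\kappa_a^{\rm sp}$ exactly when $p>ar/(s+a)$. Hence the rate $\mathfrak r_{n,\alpha}:=\max_a\varepsilon_a^{\kappa_a}$ equals
$$\mathfrak r_{n,\alpha}=\begin{cases}
n^{-\frac{rs}{2s+1}}\vee(n\alpha^2)^{-\frac{rs}{2s+2}},& p>\frac r{s+1},\\[3pt]
n^{-\frac{rs}{2s+1}}\vee(n\alpha^2)^{-\frac{r(s-1/p+1/r)}{2(s-1/p)+2}},& \frac r{2s+1}<p\le\frac r{s+1},\\[3pt]
n^{-\frac{r(s-1/p+1/r)}{2(s-1/p)+1}}\vee(n\alpha^2)^{-\frac{r(s-1/p+1/r)}{2(s-1/p)+2}},& p\le\frac r{2s+1}.
\end{cases}\tag{1.2}$$
The proofs never use this division into cases.

Section 2 states the lower bounds and Section 3 describes the mechanisms. Section 4 treats the linear estimator. Section 5 states the adaptive bound $(\log n)^C\,\mathfrak r_{n,\alpha}$, valid for $1/p\le s<N+1$ and large $n\wedge n\alpha^2$. The risk bounds are proved in the appendices.

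**Notational conventions.** The constants in $\lesssim$, $\gtrsim$ and $\asymp$ never depend on $n,\alpha,j,k,f$ or $Q$. For $j\ge0$, let $\mathcal N_j$ be the set of $k$ for which $2^{-j}[k-A,k+A]$ meets $\mathcal X$. Sums over $k$ run over this set, and $|\mathcal N_j|\lesssim2^j$. At a given point and level, at most $c_A=2\lceil A\rceil+1$ of the $h_{jk}$ are non-zero.

## 2. Lower bounds

Let $L_*$ be the infimum of $J$ over all densities on $\mathcal X$, and put
$$\eta_{1/2}=n^{-1/2},\qquad \eta_1=\big(n(e^\alpha-1)^2\big)^{-1/2}.$$

**Theorem 2.1.** *Let $0<s<N+1$, $1\le p,q\le\infty$, $L>L_*$ and $a\in\{1/2,1\}$. Whenever $\eta_a$ is below a sufficiently small constant,*
$$\mathcal R^*_{n,\alpha}\gtrsim\eta_a^{\kappa_a^{\rm d}}.\tag{2.1}$$
*If moreover $s\ge1/p$, then*
$$\mathcal R^*_{n,\alpha}\gtrsim\Big(\eta_a\sqrt{\log(1/\eta_a)}\Big)^{\kappa_a^{\rm sp}}.\tag{2.2}$$

The proof is in Appendix A. For $a=1$ these are Propositions 2.1 and 2.2 of [BDKS20]. For $a=1/2$ they are the classical rates, and the four bounds together give Corollary 2.1 there.

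The condition $L>L_*$ does not appear in those statements, but it cannot be dropped. Integrating (1.1) shows that $L_*>0$, and the class is empty for $L<L_*$. For $L=L_*$ and $p=q=2$, the equality case of the triangle inequality confines the class to a finite-dimensional space, so the problem is parametric.

## 3. Privacy mechanisms

We use the two non-interactive mechanisms of [BDKS20]. Fix $0\le j_0\le j_1$, and let the $W_{ijk}$ be independent standard Laplace variables, independent of the sample. Individual $i$ reports
$$\begin{aligned}
Z_{i,j_0-1,k}&=\varphi_{j_0k}(X_i)+\sigma_{j_0-1}W_{i,j_0-1,k},&&k\in\mathcal N_{j_0},\\
Z_{ijk}&=\psi_{jk}(X_i)+\sigma_jW_{ijk},&&j_0\le j\le j_1,\ k\in\mathcal N_j,
\end{aligned}$$
where
$$\sigma_{j_0-1}=\frac{4c_A\|\varphi\|_\infty2^{j_0/2}}{\alpha},\qquad \sigma_j=\frac{4c_A\|\psi\|_\infty2^{j/2}}{\alpha\,\pi_j}.$$

*First mechanism.* Take $\pi_j=(1-2^{-1/2})\,2^{(j-j_1)/2}$, so that $\sigma_j\asymp2^{j_1/2}/\alpha$.

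*Second mechanism.* Fix $\nu>1$ and take $\pi_j=\frac{\nu-1}{2\nu-1}(j\vee1)^{-\nu}$. Then
$$\sigma_j=\sigma\,(j\vee1)^\nu\,\frac{2^{j/2}}\alpha,\qquad \sigma=4c_A\|\psi\|_\infty\frac{2\nu-1}{\nu-1}.$$

**Proposition 3.1.** *Both mechanisms belong to $\mathcal Q_\alpha$.*

*Proof.* In both cases $\sum_{j=j_0}^{j_1}\pi_j\le1$. Also $\sum_k|h_{jk}(x)-h_{jk}(x')|\le2c_A\|h\|_\infty2^{j/2}$. By the triangle inequality, the log-ratio of the densities of $Z_i$ given $x$ and given $x'$ is at most $\frac\alpha2+\frac\alpha2\sum_j\pi_j\le\alpha$. ∎

The averages $\hat\alpha_{j_0k}=\frac1n\sum_iZ_{i,j_0-1,k}$ and $\hat\beta_{jk}=\frac1n\sum_iZ_{ijk}$ are unbiased for $\alpha_{j_0k}$ and $\beta_{jk}$.

## 4. Upper bound for the linear estimator

With the first mechanism and a fixed $j_0$, let
$$\hat f_{\rm lin}=\sum_k\hat\alpha_{j_0k}\varphi_{j_0k}+\sum_{j=j_0}^{j_1}\sum_k\hat\beta_{jk}\psi_{jk}.$$

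**Proposition 4.1.** *Let $p\ge r$, $s>0$ and $2^{j_1}\asymp(n\alpha^2)^{\frac1{2s+2}}\wedge n^{\frac1{2s+1}}$. For $n\wedge n\alpha^2$ large enough,*
$$\sup_{f\in\mathcal D^s_{pq}(L)}\mathbb E\|\hat f_{\rm lin}-f\|_r^r\lesssim(n\alpha^2)^{-\frac{rs}{2s+2}}\vee n^{-\frac{rs}{2s+1}}.$$

The proof, in Appendix B, is the usual bias–variance computation. We include it for completeness and claim nothing new for it. Neither theorem depends on this proposition.

## 5. Upper bound for the adaptive estimator

Use the second mechanism with
$$2^{j_0}\asymp(n\alpha^2)^{\frac1{2(N+1)+2}}\wedge n^{\frac1{2(N+1)+1}},\qquad 2^{j_1}\asymp\frac n{\log n}\wedge\Big(\frac{n\alpha^2}{\log(n\alpha^2)}\Big)^{1/2}.\tag{5.1}$$
Fix a constant $\Gamma\ge4r\sigma$ and define
$$\tilde f_n=\sum_k\hat\alpha_{j_0k}\varphi_{j_0k}+\sum_{j=j_0}^{j_1}\sum_k\tilde\beta_{jk}\psi_{jk},\qquad \tilde\beta_{jk}=\hat\beta_{jk}\mathbf 1\{|\hat\beta_{jk}|\ge\lambda_j\},$$
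with thresholds
$$\lambda_j=\Gamma\,\frac{j^{\nu+1/2}}{\sqrt n}\Big(1\vee\frac{2^{j/2}}\alpha\Big).\tag{5.2}$$

**Theorem 5.1.** *Let $1\le p,q\le\infty$ and $L>0$, and let $s>0$ satisfy $1/p\le s<N+1$. For $n\wedge n\alpha^2$ large enough,*
$$\sup_{f\in\mathcal D^s_{pq}(L)}\mathbb E\|\tilde f_n-f\|_r^r\lesssim(\log n)^{r(\nu+3/2)}\,\mathfrak r_{n,\alpha}.$$
*The constants depend on $(s,p,q,L)$ only through a positive lower bound for $s$ and an upper bound for $L$.*

The proof is in Appendix C. Neither the mechanism nor the estimator uses $s,p,q$ or $L$.

The estimator of [BDKS20, Theorem 5.1] corresponds to $\Gamma=4(\overline L+\sigma)\gamma$ with $\overline L>0$ and $\gamma\ge r(N+1)$, so it is covered. The rate stated there is (1.2) with extra logarithmic factors, multiplied by an unspecified power of $\log n$. It therefore follows from Theorem 5.1.

For bounded $\alpha$ we have $\eta_a\asymp\varepsilon_a$. Under the assumptions of both theorems we then obtain
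$$\mathfrak r_{n,\alpha}\lesssim\mathcal R^*_{n,\alpha}\lesssim(\log n)^{r(\nu+3/2)}\,\mathfrak r_{n,\alpha}.$$

## 6. Discussion

The classical analysis of thresholding [DJKP96, HKPT98] splits the error into four sums, according to whether the true and the empirical coefficients are large or small. It bounds these with Bernstein's and Rosenthal's inequalities and then examines each zone. The maxiset approach uses $\mathbb L^r$ properties of the wavelet basis and a Besov embedding for each zone.

Appendix C needs none of these steps. One exponential moment controls all the randomness. The inequality
$$\min(x,y)^r\le x^{r-\kappa_a}y^{\kappa_a}$$
then gives a bound that is the same at every resolution level, so there is no critical level to locate. The lower bounds need no Kullback–Leibler divergence, Fano inequality or packing. Their dense and sparse cases differ only in the number of bumps allowed.

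The proof also explains the connection with inverse problems observed in [BDKS20]. An operator with degree of ill-posedness $\rho$ produces noise of size $\varepsilon2^{(\rho+1/2)j}$ at resolution $j$. Sampling thus corresponds to $\rho=0$ and privacy to $\rho=1/2$, and each has its own elbow at $p=ar/(s+a)$.

We do not claim that the power of $\log n$ in Theorem 5.1 is optimal.

## Appendix A. Proofs of Section 2

### A.1. Change of measure

**Lemma A.1.** *Let $f$ be a density on $\mathcal X$, let $|g|\le f$ and $\int g=0$, and put*
$$d=\min\Big\{(e^\alpha-1)^2\|g\|_1^2,\ \int g^2/f\Big\},$$
*with $0/0=0$. For every $Q\in\mathcal Q_\alpha$ and every bounded measurable $H=H(Z_1,\dots,Z_n)$,*
$$(\mathbb E_{f+g}H)^2\le e^{nd}\,\mathbb E_fH^2.$$

*Proof.* First let $n=1$. Let $\mu$ be the law of $Z_1$ under $f$, and put $v(Z_1)=\mathbb E_f[(g/f)(X_1)\mid Z_1]$. The law of $Z_1$ under $f+g$ is $(1+v)\mu$. We have $\int v\,d\mu=0$, and $\int v^2d\mu\le\int g^2/f$ by Jensen's inequality.

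For a measurable set $B$ let $m_B=\inf_xQ_1(B\mid x)\le\mu(B)$. Privacy gives $0\le Q_1(B\mid x)-m_B\le(e^\alpha-1)m_B$. Since $\int g=0$,
$$\Big|\int_Bv\,d\mu\Big|=\Big|\int\big(Q_1(B\mid x)-m_B\big)g(x)\,dx\Big|\le(e^\alpha-1)\|g\|_1\,\mu(B).$$
Thus $|v|\le(e^\alpha-1)\|g\|_1$ holds $\mu$-almost everywhere, and so $\int v^2d\mu\le d$. By the Cauchy–Schwarz inequality, $(\mathbb E_{f+g}H)^2\le(1+d)\,\mathbb E_fH^2$.

For general $n$, apply this to the last kernel, with the earlier reports fixed. It shows that $\bar H=\mathbb E_{f+g}[H\mid Z_1,\dots,Z_{n-1}]$ satisfies $\bar H^2\le e^d\,\mathbb E_f[H^2\mid Z_1,\dots,Z_{n-1}]$. Now apply the induction hypothesis to $\bar H$. ∎

### A.2. A counting inequality

Let $g_1,\dots,g_M$ have equal, finite $\mathbb L^r$-norms and vanish outside disjoint intervals $I_1,\dots,I_M$. Fix $1\le m\le M$, and suppose that $f_S=f_0+\sum_{k\in S}g_k$ is a density whenever $|S|\le m$. Write $\mathbb P_S$ for the law of the reports under $f_S$.

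**Lemma A.2.** *Suppose that $\mathbb P_{S\cup\{k\}}(E)^2\le e^D\,\mathbb P_S(E)$ for every event $E$, whenever $|S|=m-1$ and $k\notin S$. Then every estimator satisfies*
$$R:=\max_{|S|\le m}\mathbb E_S\|\tilde f-f_S\|_r^r\ \ge\ \frac38\Big(\frac{\|g_1\|_r}2\Big)^r\min\big\{m,\ (M-m+1)e^{-D}\big\}.$$

*Proof.* Put $\tau=\|g_1\|_r/2$, and declare bump $k$ present on the event $E_k=\{\|\tilde f-f_0\|_{\mathbb L^r(I_k)}\ge\tau\}$. By the triangle inequality, a wrong decision about bump $k$ costs at least $\tau^r$ on $I_k$. Hence, for $|S|\le m$,
$$\sum_{k\in S}\mathbb P_S(E_k^c)+\sum_{k\notin S}\mathbb P_S(E_k)\le R/\tau^r.\tag{A.1}$$
For $|S|=m-1$ and $k\notin S$, the hypothesis and $\sqrt x\le\frac14+x$ give
$$\tfrac34\le\mathbb P_{S\cup\{k\}}(E_k^c)+e^D\,\mathbb P_S(E_k).$$
Average this over all such pairs $(S,k)$. Given $S\cup\{k\}$, the index $k$ is uniform on $m$ values. Given $S$, it is uniform on $M-m+1$ values. So (A.1) yields
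$$\frac34\le\frac R{\tau^r}\Big(\frac1m+\frac{e^D}{M-m+1}\Big).\qquad∎$$

### A.3. Proof of Theorem 2.1

*The hypotheses.* Take a $C^\infty$ density supported in $\mathcal X$. By Taylor's formula and the vanishing moments, its detail coefficients are $O(2^{-j(N+3/2)})$, so it has finite $J$. Since $L>L_*$, there is also a density with $J<L$. Mixing the two, with a small weight on the first, gives a density $f_0$ with $J(f_0)<L$ and $f_0\ge c_0>0$ on some interval $I$.

For large $j$, choose $M\asymp2^j$ indices $k$ for which the intervals $I_k=2^{-j}[k-A,k+A]$ are disjoint and contained in $I$. Put
$$g_k=\delta\,\psi(2^j\cdot-k),\qquad \delta=c\,2^{-j(s-1/p)}m^{-1/p}.$$
Then $\int g_k=0$ and $\|g_k\|_u^u=\delta^u2^{-j}\|\psi\|_u^u$ for $1\le u<\infty$. Also $J(f_S)\le J(f_0)+c$ for $|S|\le m$.

Both choices of $m$ below give $\delta\lesssim c$. For a small constant $c>0$ we therefore have $|g_k|\le c_0$, and $f_S\in\mathcal D^s_{pq}(L)$ for all $|S|\le m$.

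Apply Lemma A.1 to $f_S$ and $g_k$, where $k\notin S$. Use the first entry of the minimum if $a=1$ and the second if $a=1/2$. Lemma A.2 then gives
$$\mathcal R^*_{n,\alpha}\gtrsim\delta^r2^{-j}\min\big\{m,(M-m+1)e^{-D}\big\},\qquad D=C\big(\delta2^{-aj}/\eta_a\big)^2,\tag{A.2}$$
with $C$ independent of $c$.

*Dense bound.* Take $m=\lceil M/2\rceil$ and $2^{-j(s+a)}\asymp\eta_a$. Then $\delta\asymp c\,2^{-js}$ and $D\lesssim1$. The right side of (A.2) is of order $2^{-jrs}\asymp\eta_a^{\kappa_a^{\rm d}}$, which proves (2.1).

*Sparse bound.* Let $s\ge1/p$. Take $m=1$ and $2^{-j(s-1/p+a)}\asymp\eta_a\sqrt{\log(1/\eta_a)}$. Then $D\lesssim c^2\log(1/\eta_a)\asymp c^2\log M$, so $e^D\le M$ if $c$ is small. The right side of (A.2) is of order $2^{-j(r(s-1/p)+1)}$, which proves (2.2). ∎

## Appendix B. Coefficient bounds and proof of Proposition 4.1

### B.1. Coefficient bounds

At most $c_A$ terms of $\sum_kc_kh_{jk}$ are non-zero at any point. Hence, for $1\le u<\infty$,
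$$\Big\|\sum_kc_kh_{jk}\Big\|_u\lesssim\Big(2^{-j}\sum_k|2^{j/2}c_k|^u\Big)^{1/u}.\tag{B.1}$$
For $u=\infty$ the same holds with $\max_k|2^{j/2}c_k|$ on the right. The constant does not depend on $u$.

Let $f\in\mathcal D^s_{pq}(L)$ and $b_{jk}=2^{j/2}|\beta_{jk}|$. By definition, $\|b_{j\cdot}\|_p\le L2^{-j(s-1/p)}$. Moreover $\|b_{j\cdot}\|_u\le|\mathcal N_j|^{(1/u-1/p)_+}\|b_{j\cdot}\|_p$ for every $u>0$. So, for $0<u\le r$,
$$2^{-j}\sum_kb_{jk}^u\lesssim2^{-jw(u)},\qquad w(u):=\min\{su,\ (s-1/p)u+1\}.\tag{B.2}$$
Together with (B.1), these bounds give
$$\|\Delta_j\|_r^r\lesssim2^{-jw(r)},\qquad \|\Delta_j\|_p\lesssim2^{-js},\qquad \|\Delta_j\|_\infty\lesssim2^{-j(s-1/p)}.\tag{B.3}$$

### B.2. Proof of Proposition 4.1

Since $p\ge r$, we have $w(r)=rs$. By (1.1) and (B.3), the bias has $\mathbb L^r$-norm $\lesssim2^{-j_1s}$, and $\|f\|_r\lesssim1$.

The stochastic error is supported in a fixed compact interval, so it suffices to bound it with $u=r\vee2$ in place of $r$. Rosenthal's inequality [Ros70] states that, for $u\ge2$, the mean of $n$ independent copies of a centred variable $V$ has $u$-th absolute moment at most $C_u\{(\mathbb EV^2/n)^{u/2}+n^{1-u}\mathbb E|V|^u\}$. Apply it separately to the sampling and Laplace parts of each coefficient error $\xi_{jk}$.

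By Jensen's inequality and $1\le u/2\le r$,
$$\sum_k\Big(\int h_{jk}^2f\Big)^{u/2}\le\sum_k\int h_{jk}^2f^{u/2}\lesssim2^j.$$
Also $\sum_k\int|h_{jk}|^uf\lesssim2^{ju/2}$. Thus (B.1) gives
$$\mathbb E\Big\|\sum_k\xi_{jk}h_{jk}\Big\|_u^u\lesssim(2^j/n)^{u/2}+(2^j/n)^{u-1}+\big(\varepsilon_12^{(j+j_1)/2}\big)^u.$$
The first term dominates the second because $2^j\lesssim n$. Taking $u$-th roots and summing over the levels gives a bound of order $\max_a\varepsilon_a2^{aj_1}\lesssim2^{-j_1s}$. The risk is therefore $\lesssim2^{-j_1rs}$, as claimed. ∎

## Appendix C. Proof of Theorem 5.1

Throughout, $n\wedge n\alpha^2$ is large. Hence $\varepsilon_a\le1$, $1\le j_0\le j_1\lesssim\log n$ and $\sigma_{j_0-1}\le\sigma_{j_0}$.

### C.1. The noise

**Lemma C.1.** *Let $\xi=\hat\beta_{jk}-\beta_{jk}$ with $j_0\le j\le j_1$, or let $\xi=\hat\alpha_{jk}-\alpha_{jk}$ with $j=j_0$. Then*
$$\mathbb E\,|\xi|^r\mathbf 1\{|\xi|>\lambda_j/2\}\lesssim(2^{-j}\lambda_j)^r.$$

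*Proof.* The variable $\xi$ is the mean of $n$ independent copies of $Y-\mathbb EY+\sigma'W$. Here $Y=h_{jk}(X_1)$, $\sigma'\le\sigma_j$, and $W$ is an independent standard Laplace variable.

We first check that $\mathbb EY^2\lesssim j$. Integrate (1.1), started at level $0$, against $h_{jk}^2$. By (B.3) and $s\ge1/p$, the scaling term and each level $l\le j$ contribute $O(1)$. By Hölder's inequality, each level $l>j$ contributes $\lesssim2^{-ls}2^{j/p}\le2^{-(l-j)s}$.

Put $t=4rj/(n\lambda_j)$. From (5.2), $\Gamma\ge4r\sigma$ and $\nu>1$ we get
$$t\sigma'\le\sqrt{j/n},\qquad t\le\frac1{\sigma\sqrt{jn}}.$$
So $nt^2\,\mathbb EY^2\lesssim1$. Also $t|Y|\le1$ for large $n$, since $2^j\lesssim n/\log n$.

Now use $e^y\le1+y+y^2$ for $|y|\le1$, and $\mathbb Ee^{yW}=(1-y^2)^{-1}$ for $|y|<1$. Since $j^2\lesssim n$,
$$\mathbb E\,e^{\pm4rj\xi/\lambda_j}=\mathbb E\,e^{\pm nt\xi}\le e^{nt^2\mathbb EY^2}(1-j/n)^{-n}\lesssim e^j.$$
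For $x\ge0$ we have $x^r\mathbf 1\{x>1/2\}\le e^{4rj(x-1/2)}$. Take $x=|\xi|/\lambda_j$. The expectation of the left side is then $\lesssim e^{j-2rj}\le2^{-rj}$. ∎

### C.2. Thresholding

For real $\beta,\xi$ and $\lambda>0$, let $\tilde\beta=(\beta+\xi)\mathbf 1\{|\beta+\xi|\ge\lambda\}$. Then
$$|\tilde\beta-\beta|\le3\min(|\beta|,\lambda)+3|\xi|\,\mathbf 1\{|\xi|>\lambda/2\}.\tag{C.1}$$
Indeed, $|\tilde\beta-\beta|\le|\xi|+\lambda$ always holds, and this proves (C.1) if $|\xi|>\lambda/2$ or $|\beta|\ge\lambda/2$. Otherwise $\tilde\beta=0$, and the error is $|\beta|=\min(|\beta|,\lambda)$.

### C.3. Summing over the levels

Put $\ell=(\log n)^{\nu+1/2}$. By (5.2),
$$2^{j/2}\lambda_j\lesssim\ell\,\max_a\varepsilon_a2^{aj}\qquad(j_0\le j\le j_1).\tag{C.2}$$
The inequality $\kappa_a\le\kappa_a^{\rm d}$ is equivalent to $a\kappa_a\le s(r-\kappa_a)$. The inequality $\kappa_a\le\kappa_a^{\rm sp}$ is equivalent to $a\kappa_a\le(s-1/p)(r-\kappa_a)+1$. Hence $0<\kappa_a<r$ and
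$$a\kappa_a\le w(r-\kappa_a)\le w(r),\tag{C.3}$$
where the last step uses $s\ge1/p$.

By (1.1),
$$\tilde f_n-f=\sum_k(\hat\alpha_{j_0k}-\alpha_{j_0k})\varphi_{j_0k}+\sum_{j=j_0}^{j_1}\sum_k(\tilde\beta_{jk}-\beta_{jk})\psi_{jk}-\sum_{j>j_1}\Delta_j .$$
This is a sum of $O(\log n)$ pieces: the scaling term, the individual thresholded levels, and the tail. By the triangle inequality, it suffices to show that each piece $F$ satisfies $\mathbb E\|F\|_r^r\lesssim\ell^r\,\mathfrak r_{n,\alpha}$.

*A thresholded level.* Use (B.1), (C.1), Lemma C.1 and (C.2), in this order, and note that $2^{-j}2^{aj}\le1$. This gives
$$\mathbb E\|F\|_r^r\lesssim\ell^r\sum_a\Big(2^{-j}\sum_k\min(b_{jk},\varepsilon_a2^{aj})^r+\varepsilon_a^r\Big).$$
We have $\varepsilon_a^r\le\varepsilon_a^{\kappa_a}$. By (B.2) and (C.3),
$$2^{-j}\sum_k\min(b_{jk},\varepsilon_a2^{aj})^r\le(\varepsilon_a2^{aj})^{\kappa_a}\,2^{-j}\sum_kb_{jk}^{\,r-\kappa_a}\lesssim\varepsilon_a^{\kappa_a}\,2^{j(a\kappa_a-w(r-\kappa_a))}\le\varepsilon_a^{\kappa_a}.$$

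*The scaling term.* Lemma C.1 gives $\mathbb E|\hat\alpha_{j_0k}-\alpha_{j_0k}|^r\lesssim\lambda_{j_0}^r$. By (5.1) and $s<N+1$, we have $2^{j_0}\lesssim\varepsilon_a^{-1/(s+a)}$ for both values of $a$. So (B.1) and (C.2) give
$$\mathbb E\|F\|_r^r\lesssim\ell^r\max_a(\varepsilon_a2^{aj_0})^r\lesssim\ell^r\max_a\varepsilon_a^{\kappa_a^{\rm d}}\le\ell^r\,\mathfrak r_{n,\alpha}.$$

*The tail.* By (5.1), $2^{-aj_1}\asymp\varepsilon_a\sqrt{\log(1/\varepsilon_a)}$ for one of the two values of $a$. For this value, $\log(1/\varepsilon_a)\asymp j_1\lesssim\log n$, so $2^{-aj_1}\lesssim\ell\varepsilon_a$. Since $w(r)/r\ge s\wedge(1/r)>0$, the bounds on $\|\Delta_j\|_r$ in (B.3) decay geometrically. With (C.3),
$$\|F\|_r^r\lesssim2^{-j_1w(r)}\le2^{-j_1a\kappa_a}\lesssim(\ell\varepsilon_a)^{\kappa_a}\le\ell^r\,\mathfrak r_{n,\alpha}.$$

Adding the pieces gives $\mathbb E\|\tilde f_n-f\|_r^r\lesssim(\ell\log n)^r\,\mathfrak r_{n,\alpha}$, which is the assertion. ∎
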